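# Minimax Calibration Distance with Few Revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax calibration distance of a binary forecaster that may change its forecast at most $S$ times in $T$ rounds. If the adversary sees each forecast $D$ rounds late, the rate is
$$\sqrt T+\frac TS+\min\Big\{\frac{T}{\sqrt S},\ \frac{T^2}{S^2D}\Big\}.$$
Without a revision budget, revealed forecasts ($D=0$), simultaneous play ($D=1$), and fixed outcome strings ($D=T$) are known to share the rate $\sqrt T$. The budget separates all three. Staying within polylogarithmic factors of that rate takes about $T$, $T^{3/4}$, and $\sqrt T$ revisions, respectively. Under simultaneous play, hiding the current draw gains only a constant factor until $S=T^{2/3}$, after which the rate falls as $T^2/S^2$. The lower bounds use a delayed mean-reverting adversary. The upper bound is an explicit forecaster that interrupts long constant stretches with random excursions, located by bisecting the gradient of a multiscale potential. The exact logarithmic factors for $D\ge1$ remain open.

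## 1 Introduction

Forecasts are calibrated when each announced probability equals the frequency of the event on the rounds where it was announced [6]. Błasiok, Gopalan, Hu, and Nakkiran measure miscalibration by the $\ell_1$ distance to this property [4]. For $T$ adversarial bits, Qiao and Zheng achieved distance $O(\sqrt T)$ [12], and Arunachaleswaran, Collina, Roth, and Shi did so deterministically [2].

The paper *Minimax Calibration Distance under Simultaneous Play* [11] distinguishes three information structures. It proves matching lower bounds for deterministic forecasters and for randomized forecasters whose current draw is hidden. The third case, a randomized forecaster facing a fixed string, has the same order by work of Ji and Gu [8]. The rate therefore does not register what the adversary can see. We ask whether another resource does: how often must the forecast change?

**Our results.** We allow $S$ revisions and let the adversary observe forecasts with delay $D$. Theorem 2.1 gives the minimax rate for all $T$, $S$, and $D$. Up to logarithmic factors, it specializes as follows.

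| Protocol | Distance with $S$ revisions | Revisions needed for distance $\sqrt T$ |
|---|---|---|
| Deterministic or revealed | $T/\sqrt S$ | $T$ |
| Simultaneous | $\sqrt T+\min\{T/\sqrt S,\ T^2/S^2\}$ | $T^{3/4}$ |
| Fixed string | $\sqrt T+T/S$ | $\sqrt T$ |

In particular, the algorithms of [2, 11] must revise $\Omega(T)$ times on some string. In the middle row, the forecaster almost always repeats its previous forecast, so the adversary can guess nearly every forecast exactly. One round of secrecy still improves the distance at $S=T^{3/4}$ from $\Theta(T^{5/8})$ to $\widetilde O(\sqrt T)$.

**Proof ideas.** Suppose the cumulative residual must stay within $X$. Holding a forecast while the residual moves by $\Delta$ then costs about $\Delta^2/X$ against an affine witness. The holds together cost about $T^2/(SX)$, and each revision recovers at most $D$ before the adversary reacts. This comparison gives the delay-dependent lower bound.

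The upper bound carries out this recovery by betting on the current trend through brief random excursions. Excursions add forecast variance, which the affine witness charges. They also leave residuals at new locations, which other witnesses detect. We pay for the variance by matching the size of each jump to the speed of the trend. We control the new residuals with a potential for which holding is expensive only when large bets of both signs are available nearby.

## 2 Protocols and main results

We first fix the loss and a family of protocols indexed by the delay, and then state the rate. All maps are Borel measurable, and $\log$ has base two.

### 2.1 Calibration distance

For $p\in[0,1]^T$ and $y\in\{0,1\}^T$, put
$$\mathrm{CalDist}(p,y):=\min\Big\{\sum_{t=1}^T|p_t-r_t|:\ r\in[0,1]^T,\ \sum_{t:r_t=z}(y_t-z)=0\text{ for all }z\Big\}. \tag{2.1}$$
A *revision* of $p$ is an index $t<T$ with $p_{t+1}\ne p_t$.

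### 2.2 Revision budgets and delayed observation

A forecaster computes $p_t$ from $y_{<t}$ and a private random seed. It has *budget $S$* if it makes at most $S$ revisions for every seed and every outcome string.

An adversary with *delay $D$* knows the forecaster's strategy and computes $y_t$ as a deterministic function of $(p_s)_{s\le t-D}$. Delay $0$ reveals the current forecast, delay $1$ is simultaneous play, and delay $T$ amounts to a fixed string. Define
$$V(T,S,D):=\inf_{\text{budget }S}\ \sup_{\text{delay }D}\ \mathbb E\,\mathrm{CalDist}(p,y). \tag{2.2}$$

### 2.3 Main minimax theorem

With the convention $1/0=\infty$, write
$$R(T,S,D):=\sqrt T+\frac TS+\min\Big\{\frac T{\sqrt S},\ \frac{T^2}{S^2D}\Big\}. \tag{2.3}$$

**Theorem 2.1 (Rate under a revision budget).** *There are absolute constants $c,C>0$ such that, for all integers $T\ge2$, $1\le S\le T$, and $0\le D\le T$,*
$$c\,R(T,S,D)\ \le\ V(T,S,D)\ \le\ C\min\Big\{\frac T{\sqrt S},\ R(T,S,D)\log^7T\Big\}. \tag{2.4}$$
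*A deterministic forecaster attains the bound $CT/\sqrt S$ on every string.*

Against a deterministic forecaster, the play of any adversary is reproduced by a fixed string. Evaluating (2.3) therefore gives the following corollary, where $\widetilde\Theta$ hides powers of $\log T$.

**Corollary 2.2 (Separation of the three protocols).** *Deterministic forecasters with budget $S$ have minimax distance $\Theta(T/\sqrt S)$. Under simultaneous play,*
$$V(T,S,1)=\begin{cases}\Theta(T/\sqrt S),& S\le T^{2/3},\\ \widetilde\Theta(T^2/S^2),& T^{2/3}\le S\le T^{3/4},\\ \widetilde\Theta(\sqrt T),& S\ge T^{3/4}.\end{cases} \tag{2.5}$$
*For every $D\ge T/S$, and in particular for fixed strings, $V(T,S,D)=\widetilde\Theta(\sqrt T+T/S)$.*

*Remark 2.3 (Strategy class).* For $D=1$, our forecaster draws afresh in each round from a law determined by the public history. It thus lies in the behavioral-kernel class of [11], and (2.5) holds for that class as well.

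## 3 Related work

The question joins work on calibration distance with work on switching budgets. We know of no earlier bounds for calibration distance under such a budget.

**Distance to calibration.** The constant and affine witnesses are those of [11, 12]. Three devices in Section 5 come from Ji and Gu [8]: a target that moves with the cumulative residual, the resulting cancellation against the squared residual, and the passage to mean forecasts by convexity. We apply the cancellation to whole holding periods and account for outdated observations.

**Switching budgets.** In online convex optimization, Chen, Yu, Lawrence, and Karbasi proved minimax regret $\Theta(T/\sqrt S)$ against an adversary that sees the current action [5]. As in their argument, our adversary changes direction only in response to a switch. Sherman and Koren obtained order $\sqrt T+T/S$ against oblivious adversaries in fixed dimension [13], and Altschuler and Talwar treated finite action sets [1]. The two extreme cases of Theorem 2.1 parallel these results. A regret bound does not bound calibration distance, however, so a different algorithm is needed.

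**Algorithmic ingredients.** Forecasting at a zero of the current witness is the principle behind weak calibration and defensive forecasting [9, 15]. Hyperbolic-cosine potentials go back to Spencer [14] and are combined with dyadic decompositions in online discrepancy [3]. Our coupling of successive draws is of the shrinking-dartboard type [7]. Section 6 is a blocked form of the tracking forecast of Mannor, Shamma, and Arslan [10].

## 4 Calibration witnesses

Two known comparisons let us work with test functions throughout. Set
$$x_t:=\sum_{s\le t}(y_s-p_s),\qquad H:=\sum_{t=1}^T(\tfrac12-p_t)(y_t-p_t),\qquad W(p,y):=\max\{|x_T|,\tfrac23H\}. \tag{4.1}$$
For fixed $y$, the function $W$ is convex in $p$. Let $\mathcal F_1$ be the class of $1$-Lipschitz maps $g:[0,1]\to[-1,1]$, and let
$$\mathrm{smCE}(p,y):=\sup_{g\in\mathcal F_1}\sum_{t=1}^Tg(p_t)(y_t-p_t).$$

**Lemma 4.1 (Known comparisons).** *There is an absolute constant $C_0$ such that, for all $p$ and $y$,*
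$$W(p,y)\le\mathrm{CalDist}(p,y)\le2\,\mathrm{smCE}(p,y)+C_0\sqrt T. \tag{4.2}$$

The first inequality is contained in [11, Lemma 4.1]. The second combines [12, Theorem 2] with [4, Theorem 7.3].

## 5 The lower bounds

We begin with a pathwise bound that accounts for the last term of (2.3). The other two terms then follow by passing to mean forecasts.

### 5.1 Adversaries with delayed observation

The next proposition limits what a revision can gain before it is noticed.

**Proposition 5.1 (Delayed lower bound).** *Let $m:=S+2$, suppose $mD\le2^{-12}T$, and put*
$$X:=2^{-11}\min\Big\{\frac T{\sqrt m},\ \frac{T^2}{m^2D}\Big\}.$$
*Some adversary with delay $D$ forces $W(p,y)\ge X/2$ on every run with at most $S$ revisions.*

*Proof.* The adversary reacts to the latest visible forecast, and we charge separately for the rounds on which that forecast is out of date. The hypothesis implies $D\le X/2$.

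Set $p_s:=1/2$ and $x_s:=0$ for $s\le0$. An *epoch* is a maximal interval of rounds $t$ on which $p_{t-D}$ is constant. Round $t$ is *stale* if $p_t\ne p_{t-D}$. There are at most $m$ epochs and at most $mD$ stale rounds.

At the first round $t_i$ of epoch $i$, the adversary knows $\hat x_i:=x_{t_i-1-D}$, which is within $D$ of $x_{t_i-1}$. If $|\hat x_i|\ge X$, it plays $\mathbf 1\{\hat x_i>0\}$ for the rest of the game. No later residual opposes the sign of $\hat x_i$, so $|x_T|\ge X-D\ge X/2$. Otherwise it sets
$$u_i:=\frac12+\frac{\hat x_i}{4X}\in\Big(\frac14,\frac34\Big)$$
and plays $y_t=\mathbf 1\{p_{t-D}<u_i\}$ throughout the epoch. It remains to treat runs on which this second case always occurs.

Let $\Delta_i$ be the sum of $y_t-p_t$ over epoch $i$. These summands share a sign, and each nonstale one has magnitude at least $1/4$. Hence $\sum_i|\Delta_i|\ge T/8$, and Cauchy–Schwarz gives
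$$\sum_i\Delta_i^2\ge\frac{T^2}{64m}. \tag{5.1}$$
The product $(u_i-p_t)(y_t-p_t)$ is nonnegative on nonstale rounds and at least $-1$ on stale ones. Using $2\sum_ix_{t_i-1}\Delta_i=x_T^2-\sum_i\Delta_i^2$ and (5.1), we obtain
$$H\ \ge\ -mD-\frac1{4X}\sum_i\hat x_i\Delta_i\ \ge\ \frac{T^2}{512mX}-mD-\frac{DT}{4X}-\frac{x_T^2}{8X}. \tag{5.2}$$

Put $Q:=T^2/(mX)$. The choice of $X$ and the hypothesis give $mD\le2^{-11}Q$, $DT/(4X)\le2^{-14}Q$, and $Q\ge2^{22}X$. Thus either $|x_T|\ge X$ or $H\ge2^{-10}Q-X/8\ge X$. □

### 5.2 Fixed strings

Fixed strings are available at every delay, so the following bounds apply to all $D$.

**Proposition 5.2 (Oblivious lower bound).** *Suppose a forecaster with budget $S$ has expected distance at most $E$ on every fixed string. Then*
$$E\ge2^{-13}\sqrt T\qquad\text{and}\qquad8E+1\ge\frac T{4S}. \tag{5.3}$$

*Proof.* Both claims concern the deterministic forecaster $\mu_t:=\mathbb E\,p_t$, where the string is fixed and the seed is averaged. By (4.2) and Jensen's inequality, $W(\mu,y)\le E$ for every $y$. Proposition 5.1, applied to $\mu$ with delay $0$ and budget $T$, gives the first claim.

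Every prefix satisfies $|\sum_{s\le t}(y_s-\mu_s)|\le E$, since a suitable constant continuation does not shrink this sum. Let $y$ alternate runs of ones and zeros of length $\ell:=\lfloor8E\rfloor+1$. As $\ell/4>2E$, each complete run of ones contains a round with $\mu_t>3/4$. Likewise, each complete run of zeros contains a round with $\mu_t<1/4$. Therefore
$$\tfrac12\big(\lfloor T/\ell\rfloor-1\big)\le\sum_{t<T}|\mu_{t+1}-\mu_t|\le\mathbb E\sum_{t<T}|p_{t+1}-p_t|\le S.$$
It follows that $T/\ell\le4S$, which is the second claim. □

Proposition 5.2 gives $V=\Omega(\sqrt T+T/S)$. If $mD\le2^{-12}T$, Proposition 5.1 supplies the last term of (2.3). Otherwise that term is $O(T/S)$. This proves the lower inequality in (2.4).

## 6 A deterministic upper bound

Updating an exponential average once per block already matches the lower bound for revealed forecasts.

**Proposition 6.1 (Blocked tracking).** *Some deterministic forecaster with budget $S$ has distance $O(T/\sqrt S)$ on every string.*

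*Proof.* Use blocks of length $n:=\lceil T/S\rceil$, of which at most $S$ are complete. Forecast $q_i$ on block $i$, where $q_1=1/2$ and $q_{i+1}=q_i+\eta(\bar y_i-q_i)$. Here $\bar y_i$ is the block average and $\eta:=S^{-1/2}$. If $\Phi$ is an antiderivative of $g\in\mathcal F_1$, then
$$\eta\,g(q_i)(\bar y_i-q_i)\le\Phi(q_{i+1})-\Phi(q_i)+\eta^2/2.$$
Summing over complete blocks gives $\mathrm{smCE}\le n(1/\eta+S\eta/2)+n\le5T/\sqrt S$. Now apply (4.2) and $\sqrt T\le T/\sqrt S$. □

## 7 An upper bound from hidden excursions

We now assume $D\ge1$. We introduce the potential, extract forecast locations from its gradient, and analyze a strategy for one block. Put
$$J:=\lceil\log T\rceil,\qquad L:=J+1,\qquad w_j:=2^{j-J}\quad(0\le j\le J).$$
A *block* consists of $h$ consecutive *segments* of $D$ rounds, so its length is $n:=hD$. We assume that the integer $h\ge1$ and a real parameter $X$ satisfy
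$$\max\{10^4L^5nh,\ L\sqrt T\}\le X\le T. \tag{7.1}$$

### 7.1 A routing potential

Let $G:=w_0\mathbb Z\cap[0,1]$. For $p\in G$, let $\delta_p\in\mathbb R^G$ be the unit vector at $p$, and interpolate $\delta_p$ linearly between grid points. For $f\in\mathbb R^G$, write $f(p):=\langle f,\delta_p\rangle$.

The *atoms* of scale $j$ are the vectors
$$\delta_{a+w_j}-\delta_a\quad(a\in w_j\mathbb Z\cap[0,1)),\qquad\qquad w_j\delta_a\quad(a\in w_j\mathbb Z\cap[0,1]).$$
We call these *edges* and *sinks*, respectively. There are at most $10T$ atoms over all scales, and they span $\mathbb R^G$.

A *routing* of $\rho\in\mathbb R^G$ is a representation $\rho=\sum_\nu\xi_\nu\nu$ over the atoms. Its *load* is $\|\xi\|_\infty$. Define
$$\Psi(\rho):=\min_{\xi\text{ routes }\rho}\ \sum_\nu\cosh(\xi_\nu/X). \tag{7.2}$$
This potential controls every Lipschitz witness, and any convenient routing can be used to bound its growth.

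**Lemma 7.1 (Potential estimates).** *For every $\rho\in\mathbb R^G$ and $g\in\mathcal F_1$,*
$$\langle g,\rho\rangle\le3LX\ln(2\Psi(\rho)). \tag{7.3}$$
*Moreover, there is $f=f_\rho\in\mathbb R^G$ with $\|f\|_\infty\le\Psi(\rho)$ and the following property. If $\xi$ routes $\sigma$ with load at most $X$, then*
$$\Psi(\rho+\sigma)\le\Psi(\rho)+\frac{\langle f,\sigma\rangle}X+\frac{\mathcal E(\xi)}{X^2}+10T,\qquad\mathcal E(\xi):=\sum_\nu|\langle f,\nu\rangle|\,\xi_\nu^2. \tag{7.4}$$

*Proof.* Let $\xi^*$ attain (7.2), so that $\|\xi^*\|_\infty\le X\ln(2\Psi(\rho))$. At each scale, the values $|\langle g,\nu\rangle|$ sum to at most $1$ over edges and at most $2$ over sinks. This proves (7.3).

Lagrange multipliers give a unique $f$ with $\langle f,\nu\rangle=\sinh(\xi^*_\nu/X)$ for every atom. Each $\delta_p$ with $p\in G$ is the sink $w_J\delta_0$ plus distinct edges. Hence $|f(p)|\le\sum_\nu|\sinh(\xi^*_\nu/X)|\le\Psi(\rho)$.

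Finally, for $|b|\le1$,
$$\cosh(a+b)\le\cosh a+b\sinh a+b^2(1+|\sinh a|).$$
Applying this to the routing $\xi^*+\xi$ of $\rho+\sigma$ proves (7.4). □

We call $\mathcal E(\xi)$ the *energy* of $\xi$.

### 7.2 Bisection

At the start of a block, let $\rho:=\sum_s(y_s-p_s)\delta_{p_s}$, summed over all earlier rounds, and let $f:=f_\rho$. If $f(0)\le0$, the forecaster announces $0$ throughout the block. Otherwise, if $f(1)\ge0$, it announces $1$.

In the remaining case, bisect $[0,1]$ to obtain nested dyadic intervals $[a_j,b_j]$ of length $w_j$ with $f(a_j)>0\ge f(b_j)$. The *base forecast* is the point $q\in[a_0,b_0]$ with $f(q)=0$. Set
$$M_j^+:=\max_{i\le j}f(a_i),\qquad M_j^-:=\max_{i\le j}\,(-f(b_i)),\qquad\kappa_j:=\min_{i\ge j}\frac{\min\{M_i^+,M_i^-\}}{w_i}. \tag{7.5}$$
Let $p_j^\pm$ be endpoints attaining $M_j^\pm$. These will be the destinations of the excursions. By construction,
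$$f(p_j^\pm)=\pm M_j^\pm,\qquad|p_j^\pm-q|\le w_j,\qquad\kappa_jw_j\le M_j^\pm,\qquad0\le\kappa_0\le\dots\le\kappa_J\le\Psi(\rho). \tag{7.6}$$
Thus $\kappa_j$ bounds the available bets from below. The next lemma shows that it also bounds the cost of a residual at $q$ from above.

**Lemma 7.2 (Cheap routings).** *For every $j$ and both signs:*

*(a) $\delta_{p_j^\pm}-\delta_q$ has a routing of load at most $1$ and energy at most $LM_j^\pm$;*

*(b) $\delta_q$ has a routing of load at most $1/w_j$ and energy at most $2L\kappa_j$;*

*(c) $(q-p_j^\pm)\delta_{p_j^\pm}$ has a routing of load at most $1$ and energy at most $w_jM_j^\pm$.*

*Proof.* We treat left endpoints, as right endpoints are symmetric. With $\theta:=(q-a_0)/w_0$, we have $\delta_{a_0}-\delta_q=-\theta(\delta_{b_0}-\delta_{a_0})$. Since $f(q)=0$, this routing has energy $\theta f(a_0)$.

Next, $a_{i+1}$ either equals $a_i$ or is joined to it by an edge of scale $i$. For $i<j$, both values of $f$ on that edge lie in $[0,M_j^+]$. So any $a_i$ with $i\le j$ is reached from $q$ through at most $L$ distinct edges, each contributing energy at most $M_j^+$. This proves (a).

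For (b), suppose $\kappa_j=M_i^+/w_i$ with $i\ge j$. Route $\delta_q-\delta_{a_i}$ as above, with energy at most $LM_i^+\le L\kappa_j$. Route $\delta_{a_i}$ through its sink of scale $i$, with load $1/w_i$ and energy $f(a_i)/w_i\le\kappa_j$.

For (c), write $p_j^+=a_i$ with $i\le j$, and use the sink $w_i\delta_{a_i}$ with coefficient $(q-a_i)/w_i\in[0,1]$. □

### 7.3 The block strategy

Number the rounds of the block $1,\dots,n$, and put $v_t:=y_t-q$. For each scale, keep a running sum that leaks toward zero at speed $\lambda_j:=4Lw_j$:
$$z_{j,0}:=0,\qquad z_{j,t}:=\operatorname{sgn}(z_{j,t-1}+v_t)\,\big(|z_{j,t-1}+v_t|-\lambda_j\big)_+. \tag{7.7}$$
Since $\lambda_J\ge1$, we have $z_{J,t}=0$. Set $z_{J+1,t}:=0$ and $d_{j,t}:=z_{j,t}-z_{j+1,t}$.

Each increment of $z_j$ is within $\lambda_j$ of $v_t$. The new outcome therefore cancels in $d_j$, and
$$|d_{j,t}-d_{j,t-1}|\le3\lambda_j=12Lw_j. \tag{7.8}$$
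Also $z_{j,t}^2+2\lambda_j|z_{j,t}|\le(z_{j,t-1}+v_t)^2$, which gives
$$z_{j,t-1}v_t\ge\tfrac12\big(z_{j,t}^2-z_{j,t-1}^2\big)+\lambda_j|z_{j,t}|-\tfrac12. \tag{7.9}$$

Let $\Gamma:=96L^2$, $\gamma_k:=\Gamma(2-(k-1)/h)$, and $K_j:=\sum_{i\le j}\kappa_i\le L\kappa_j$. For round $t$ in segment $k\in\{1,\dots,h\}$, define the *stakes* and excursion probabilities
$$s_{j,t}:=\frac{\gamma_kK_j}X\,d_{j,t-1},\qquad\pi_{j,t}^\pm:=\frac{(\mp s_{j,t})_+}{M_j^\pm}. \tag{7.10}$$
If $M_j^\pm=0$, then $K_j=0$, and we read the quotient as zero.

At the start of each segment, the forecaster draws one of the $2L$ pairs $(j,\pm)$ uniformly. Write $\alpha_t:=2L\pi_{j,t}^\pm$ for this pair, and put $\varepsilon:=48\Gamma L^3/X$. By (7.1), (7.6), and (7.8),
$$\varepsilon nh\le\tfrac12,\qquad\alpha_t\le n\varepsilon\le\tfrac12,\qquad|\alpha_{t+1}-\alpha_t|\le\varepsilon\ \text{ within a segment}. \tag{7.11}$$
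The forecaster then runs a two-state chain with fresh randomness:

- In the first round $t$ of the segment, the chain is *on* with probability $\alpha_t$.
- If it is off in round $t$, it turns on with probability $(\alpha_{t+1}-\alpha_t)_+/(1-\alpha_t)$.
- If it is on in round $t$, it turns off with probability $(\alpha_t-\alpha_{t+1})_+/\alpha_t$.

The forecast is $p_j^\pm$ when the chain is on and $q$ when it is off. This rule is nonanticipating, because $\alpha_t$ uses only outcomes before round $t$.

Let $I_{j,t}^\pm$ indicate that $(j,\pm)$ was drawn and the chain is on in round $t$. Against an adversary with delay $D$, the history before a segment determines all outcomes in that segment. Writing $\mathbb E'$ for expectation given that history, we therefore have, within the segment,
$$\mathbb E'I_{j,t}^\pm=\pi_{j,t}^\pm,\qquad\mathbb E'|I_{j,t+1}^\pm-I_{j,t}^\pm|=|\pi_{j,t+1}^\pm-\pi_{j,t}^\pm|. \tag{7.12}$$
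This is the only use of the delay.

The next lemma shows that the multiplicative growth of the potential is linear in the block length, although a block can have squared residual of order $n^2$.

**Lemma 7.3 (One-block inequality).** *Let $\sigma:=\sum_{t=1}^n(y_t-p_t)\delta_{p_t}$. Against every adversary with delay $D$, conditionally on the history before the block,*
$$\mathbb E\,\Psi(\rho+\sigma)\le\Big(1+\frac{108L^3n}{X^2}\Big)\Psi(\rho)+10T. \tag{7.13}$$

*Proof.* We show that the linear term in (7.4) pays for the energy.

Suppose first that the forecaster announces $0$ because $f(0)\le0$. Then $\sigma=r\delta_0$ with $0\le r\le X$. Routing through the sink $w_J\delta_0$ makes the two middle terms of (7.4) equal to $f(0)r/X+|f(0)|r^2/X^2\le0$. The case $f(1)\ge0$ is symmetric.

In the bisection case, define
$$U:=\sum_{t=1}^n\sum_j\kappa_jw_j|z_{j,t}|,\qquad B_k:=\sum_j\kappa_jz_{j,kD}^2,\qquad\bar B:=\frac1h\sum_{k=1}^hB_k,$$
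$$Y:=\Gamma\Big(LU+\frac{\bar B+B_h}2\Big).$$

*The linear term.* Since $f(q)=0$, equations (7.6), (7.10), and (7.12) give
$$\mathbb E\langle f,\sigma\rangle\le\mathbb E\sum_{t,j}\big(-s_{j,t}v_t+w_j|s_{j,t}|\big). \tag{7.14}$$
Summation by parts gives
$$\sum_jK_jd_{j,t}=\sum_j\kappa_jz_{j,t},\qquad\sum_{k=1}^h\gamma_k(B_k-B_{k-1})=\Gamma(\bar B+B_h).$$
Combining these identities with (7.9), $\Gamma\le\gamma_k\le2\Gamma$, and $\kappa_j\le\Psi(\rho)$, we get
$$X\sum_{t,j}s_{j,t}v_t\ge\frac\Gamma2(\bar B+B_h)+4\Gamma LU-\Gamma Ln\Psi(\rho). \tag{7.15}$$
Because $|d_{j,t}|\le|z_{j,t}|+|z_{j+1,t}|$ and $\kappa_jw_j\le\kappa_{j+1}w_{j+1}/2$ for $j<J$,
$$X\sum_{t,j}w_j|s_{j,t}|\le3\Gamma LU. \tag{7.16}$$
Substituting (7.15) and (7.16) into (7.14) yields
$$X\,\mathbb E\langle f,\sigma\rangle\le-\mathbb EY+96L^3n\Psi(\rho). \tag{7.17}$$

*The energy.* Let $r_j^\pm:=\sum_tI_{j,t}^\pm v_t$ and $N_j^\pm:=\sum_tI_{j,t}^\pm$. Both have magnitude at most $n$. Since $\sum_jd_{j,n}=z_{0,n}$, we can write $\sum_tv_t=\sum_jd_{j,n}+\beta$ with $|\beta|\le n\lambda_0\le4Ln/T\le1$. Then
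$$\sigma=\Big(\sum_jd_{j,n}+\beta\Big)\delta_q+\sum_{j,\pm}r_j^\pm\big(\delta_{p_j^\pm}-\delta_q\big)+\sum_{j,\pm}N_j^\pm(q-p_j^\pm)\delta_{p_j^\pm}. \tag{7.18}$$
Route $d_{j,n}\delta_q$ by Lemma 7.2(b) at scale $j$, and route $\beta\delta_q$ at scale $J$. Use parts (a) and (c) for the other terms.

Let $\xi$ be the sum of these routings. By (7.8), its load is at most $12L^2n+1+4Ln\le X$. There are at most $6L$ summands, so Cauchy–Schwarz gives
$$\mathcal E(\xi)\le6L\Big[2L\sum_j\kappa_jd_{j,n}^2+2L\Psi(\rho)+n\sum_{j,\pm}M_j^\pm\big(L|r_j^\pm|+w_jN_j^\pm\big)\Big]. \tag{7.19}$$
Appendix A bounds the terms on the right and obtains
$$\mathbb E\,\mathcal E(\xi)\le\mathbb EY+12L^2\Psi(\rho). \tag{7.20}$$
When (7.17) and (7.20) are inserted into (7.4), the terms $\mathbb EY$ cancel, leaving (7.13). □

### 7.4 Distance and revisions

Iterating the one-block inequality and counting excursions gives the guarantee for the whole horizon.

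**Proposition 7.4 (Excursion forecaster).** *Under (7.1), some forecaster always makes at most $9T/n$ revisions and has expected distance $O(L^2X)$ against every adversary with delay $D$.*

*Proof.* Run the block strategy on every complete block, and repeat the last forecast on the fewer than $n$ remaining rounds. Let $\rho$ be the residual vector after the last complete block. Since $\Psi(0)\le10T$ and $X\ge L\sqrt T$, Lemma 7.3 gives
$$\mathbb E\,\Psi(\rho)\le10T(T+1)e^{108L}.$$
For $g\in\mathcal F_1$, interpolation changes each $g(p_t)$ by at most $w_0\le1/T$. By (7.3) and Jensen's inequality,
$$\mathbb E\,\mathrm{smCE}(p,y)\le3LX\ln\big(2\,\mathbb E\,\Psi(\rho)\big)+1+n=O(L^2X).$$
Lemma 4.1 transfers this bound to calibration distance.

Let $Z$ count excursions, meaning maximal runs of on-rounds within a segment. The number of revisions is at most $T/n+2Z$. By (7.11), the conditional probability that an excursion starts is at most $n\varepsilon$ in the first round of a segment and at most $2\varepsilon$ in any other round. These bounds sum to at most $3Th\varepsilon\le3T/(2n)$. Hence
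$$\mathbb Ee^Z\le e^{3T/n}\qquad\text{and}\qquad\mathbb P(Z>4T/n)\le e^{-T/n}.$$
Now freeze the forecast whenever a further revision would exceed $9T/n$. This changes the run with probability at most $e^{-T/n}$, and so adds at most $Te^{-T/n}\le n$ to the expected distance. □

*Proof of Theorem 2.1.* Section 5 proves the lower bound, and Proposition 6.1 proves the bound $O(T/\sqrt S)$. For $D\ge1$, set
$$D':=\min\{D,\lceil T/S\rceil\},\qquad h:=\Big\lceil\frac{9T}{SD'}\Big\rceil,\qquad n:=hD',\qquad X:=10^4L^5nh+L\sqrt T.$$
Then $9T/S\le n\le11T/S$, and
$$nh=\frac{n^2}{D'}\le121\Big(\frac{T^2}{S^2D}+\frac TS\Big).$$
An adversary with delay $D$ also has delay $D'$. If $X\le T$, apply Proposition 7.4 with $D'$. If $X>T$, a constant forecast has distance at most $X$. In both cases
$$V(T,S,D)=O\Big(L^3\sqrt T+L^7\frac TS+L^7\frac{T^2}{S^2D}\Big).$$
Taking the better of this bound and Proposition 6.1 proves (2.4). □

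## 8 Discussion and open directions

The bounds match up to constants whenever $S^{3/2}D\le T$. Elsewhere they can differ by powers of $\log T$, which we have not optimized. In particular, we do not know whether $O(T^{3/4})$ revisions allow distance $O(\sqrt T)$ under simultaneous play.

Our forecaster is given $T$, $S$, and $D$, and it solves a convex program with $O(T)$ variables per block. An implementation with the logarithmic per-round cost of [11] would be of interest. The proof also relies on bisection of an interval, so the corresponding tradeoff for three or more outcomes needs a different argument.

## A Deferred energy calculation

Here we derive (7.20) from (7.19), keeping the notation of Lemma 7.3.

### A.1 The base forecast and the excursion counts

Since $\kappa_j$ is nondecreasing in $j$, at every segment boundary $t=kD$ we have
$$\sum_j\kappa_jd_{j,t}^2\le4B_k,\qquad\sum_j\kappa_j|d_{j,t}z_{j,t}|\le2B_k. \tag{A.1}$$
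The second inequality follows from the first by Cauchy–Schwarz. Definition (7.10) gives
$$\sum_\pm M_j^\pm\pi_{j,t}^\pm=|s_{j,t}|,\qquad\sum_\pm M_j^\pm|\pi_{j,t+1}^\pm-\pi_{j,t}^\pm|=|s_{j,t+1}-s_{j,t}|. \tag{A.2}$$
The first identity, together with (7.12) and (7.16), implies
$$\mathbb E\sum_{j,\pm}M_j^\pm w_jN_j^\pm\le\frac{3\Gamma L}X\,\mathbb EU. \tag{A.3}$$

### A.2 The excursion residuals

Fix $j$ and a segment $\{a+1,\dots,b\}$, and drop the index $j$ from $I,z,d,s$. Recall that $|v_t-(z_t-z_{t-1})|\le\lambda_j$. Summation by parts gives
$$\Big|\sum_{t=a+1}^bI_t^\pm v_t\Big|\le I_{a+1}^\pm|z_a|+I_b^\pm|z_b|+\sum_{t=a+1}^{b-1}|I_{t+1}^\pm-I_t^\pm|\,|z_t|+\lambda_j\sum_{t=a+1}^bI_t^\pm.$$
Multiply by $M_j^\pm$, sum over both signs, and apply $\mathbb E'$. Under this conditioning the values $z_t$ and $s_t$ in the segment are deterministic. By (7.12) and (A.2), the result is at most
$$|s_{a+1}z_a|+|s_bz_b|+\sum_{t=a+1}^{b-1}|s_{t+1}-s_t|\,|z_t|+\lambda_j\sum_{t=a+1}^b|s_t|.$$
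Within the segment, $s_t$ is a fixed multiple of $d_{t-1}$, with factor at most $2\Gamma L\kappa_j/X$. Using (7.8) on the second and third terms, we bound the last display by
$$\frac{2\Gamma L\kappa_j}X\Big(|d_az_a|+|d_bz_b|+12Lw_j\sum_{t=a+1}^b|z_t|\Big)+4Lw_j\sum_{t=a+1}^b|s_t|.$$
Sum over $j$ and over segments. Then (A.1), $B_0=0$, and (7.16) give
$$\mathbb E\sum_{j,\pm}M_j^\pm|r_j^\pm|\le\frac\Gamma X\,\mathbb E\big[8Lh\bar B+36L^2U\big]. \tag{A.4}$$

### A.3 Collecting the terms

Substituting (A.1), (A.3), and (A.4) into (7.19) yields
$$\mathbb E\,\mathcal E(\xi)\le48L^2\,\mathbb EB_h+12L^2\Psi(\rho)+\Gamma\,\mathbb E\Big[\frac{48L^3nh}X\bar B+\frac{234L^4n}XU\Big].$$
Here $48L^2=\Gamma/2$. By (7.1), the coefficients of $\bar B$ and $U$ in the bracket are at most $1/2$ and $L$, respectively. The right-hand side is therefore at most $\mathbb EY+12L^2\Psi(\rho)$, which is (7.20).
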